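\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TSP}{\mathrm{TSP}}

\title{Explicit Inapproximability of the Traveling Tournament Problem\\ for All Trip Bounds $k\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Traveling Tournament Problem (TTP-$k$) seeks a double round-robin schedule of minimum total travel for $n$ teams in which no road trip or home stand is longer than $k$ games. It is known to be APX-hard for $k\geq n-1$ and for each fixed $k\geq3$, in the latter case with a gap that vanishes as $k$ grows. In this paper, we prove APX-hardness for every polynomial-time computable bound $k=k(n)\geq3$, with explicit ratios that do not depend on $k$: there is no approximation ratio below $1288/1287$ unless P$=$NP, and none below $386/385$ unless NP$=$ZPP. Assuming P$\neq$NP, the bound rises to $123/122-\varepsilon$ when $k$ exceeds a constant depending on $\varepsilon$, and to $111/110-\varepsilon$ when $k\geq n^\delta$ for a constant $\delta>0$. We also show that, for all these $k\geq 3$, TTP-$k$ has no polynomial-time approximation scheme in Euclidean space of dimension $O(\log n)$ unless P$=$NP.
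\end{abstract}

\section{Introduction}
The traveling tournament problem was proposed by Easton \emph{et al.}~\cite{ENT} as a model of travel in sports leagues, and it has since become a standard benchmark in sports scheduling; see~\cite{survey} for a recent survey. There is an even number $n$ of teams, and each team must visit every other team exactly once. The season lasts $2(n-1)$ days, and every team plays on every day. The objective is to minimize the total distance traveled under the following rules.

\medskip
\noindent\textbf{Traveling Tournament Problem (TTP-$k$)}
\begin{itemize}
\item \emph{No-repeat}: The two games between a pair of teams are not on adjacent days.
\item \emph{Direct-traveling}: A team starts and ends the season at home, and it moves straight from each game venue to the next.
\item \emph{At-most-$k$}: No run of home games or of away games of a team is longer than $k$.
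\end{itemize}

The distances are given by a metric $w$ on the teams. As in~\cite{ZX}, different teams may be at distance zero. The trip bound $k$ may depend on $n$, and $k\geq n-1$ gives the Unconstrained TTP.

We first recall what is known about complexity. TTP-2 has a polynomial-time approximation scheme (PTAS); see~\cite{TW12,ZX}. NP-hardness was shown by Thielen and Westphal~\cite{TW11} for $k=3$, by Chatterjee~\cite{Cha} for fixed $k>3$, and by Bhattacharyya~\cite{Bha} for the Unconstrained TTP. Bendayan \emph{et al.}~\cite{BCC} proved that the Unconstrained TTP is APX-hard. The closest work to ours is that of Zhao and Xiao~\cite{ZX}, who proved APX-hardness for each fixed $k\geq3$ by a reduction from the $k$-tour cover problem.

These results leave three questions. First, they say nothing about unbounded $k<n-1$. Second, the optimal values of the tour cover instances of a given size used in~\cite{ZX} differ by a factor of only $1+O(1/k^2)$, so it remained possible that TTP-$k$ can be approximated better and better as $k$ grows. We are not aware of an explicit inapproximability ratio stated for any $k$. Third, Zhao and Xiao asked whether a PTAS exists under Euclidean distances. In this paper, we settle the first two questions, and we answer the third negatively in logarithmic dimension, assuming P$\neq$NP. Table~\ref{overview} summarizes the results.

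\begin{table}[ht]
\centering
\small
\begin{tabular}{l|l|l}
\hline
Setting & Previous results & This paper\\
\hline
any $k(n)\geq3$ & APX-hard if $k$ is fixed~\cite{ZX} & APX-hard; $\frac{1288}{1287}-\varepsilon$;\\
 & or $k\geq n-1$~\cite{BCC} & $\frac{386}{385}-\varepsilon$ unless NP$=$ZPP\\[2pt]
\hline
$k(n)\geq k_0(\varepsilon)$ & as above & $123/122-\varepsilon$\\
\hline
$k(n)\geq n^\delta$, e.g., $k=n-1$ & APX-hard if $k\geq n-1$~\cite{BCC} & $111/110-\varepsilon$\\
\hline
$\mathbb{R}^{O(\log n)}$, any $k(n)\geq3$ & unknown & no PTAS\\
\hline
\end{tabular}
\caption{Hardness of approximating TTP-$k$. The assumption is P$\neq$NP unless stated otherwise.}
\label{overview}
\end{table}

On the algorithmic side, known ratios include $139/87+\varepsilon$ for $k=3$~\cite{ZXX}, $2.75$ for the Unconstrained TTP~\cite{IMM}, and $5$ for all feasible $k$ and $n$~\cite{ZX5}. Together with the last result, ours shows that TTP-$k$ is APX-complete throughout the range $k\geq3$.

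\section{Preliminary}
A trip bound $k=k(n)$ is \emph{admissible} if it is an integer function with $k(n)\geq3$ that can be computed in time polynomial in $n$. Approximation algorithms are deterministic and run in polynomial time.

An instance $I$ of the \emph{$k$-tour cover problem} ($k$-TC) consists of a depot $o$ and $h\geq 1$ customers in a metric $w$. A solution is a set of tours through $o$, each serving at most $k$ customers, that together serve every customer once. Let $\OPT_k(I)$ be the minimum weight of a solution, and let $\TSP(I)$ be the minimum weight of a single tour through $o$ and all customers. Summing over the customers $v$, we define
\[
R_k(I)=\frac2k\sum_v w(o,v)\qquad\text{and}\qquad F_k(I)=\OPT_k(I)+R_k(I).
\]
We will use the tour partitioning bound~\cite{HR}
\begin{equation}\label{itp}
\OPT_k(I)\leq\TSP(I)+R_k(I).
\end{equation}
To see it, follow an optimal tour and return to $o$ after every $k$th customer, with a random offset. A return after $v$ occurs with probability $1/k$ and adds at most $2w(o,v)$.

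\subsection{Gaps and Known Hardness Results}
A minimization problem has an \emph{NP-hard gap $r$} if a SAT formula can be mapped in polynomial time to an instance and a number $t>0$, so that the optimum is at most $t$ if the formula is satisfiable and greater than $rt$ otherwise. APX-hardness is with respect to PTAS-reductions. Vertex Cover in graphs of maximum degree 3 and metric TSP are APX-hard~\cite{AK,PY}. We also use the following results.

\begin{lemma}\label{known}
\begin{enumerate}
\item[(a)] \emph{\cite{CC}} Vertex Cover in graphs of maximum degree $3$ has an NP-hard gap $r$ for every $r<100/99$.
\item[(b)] \emph{\cite{Has}} Let $0<\varepsilon<1/4$. Given linear equations modulo $2$ with three distinct variables each, it is NP-hard to distinguish whether some assignment satisfies a fraction at least $1-\varepsilon$ of them, or every assignment satisfies a fraction at most $1/2+\varepsilon$.
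\item[(c)] \emph{\cite{Pet}} There is a constant $\gamma>0$ with the following property. Given an instance of 3-Dimensional Matching with three classes of $q$ elements, each element lying in one to three triples, it is NP-hard to distinguish whether there is a perfect matching, or every matching has at most $(1-\gamma)q$ triples.
\item[(d)] \emph{\cite{KLS}} Metric TSP has an NP-hard gap $r$ for every $r<123/122$.
\item[(e)] \emph{\cite{NRT}} It is NP-hard to approximate metric TSP within any constant below $111/110$.
\item[(f)] \emph{\cite{Tre00}} Euclidean TSP in unrestricted dimension has an NP-hard gap $r_0$ for some constant $r_0>1$.
\item[(g)] \emph{\cite{EIO}} For each constant $r>1$, any $n$ points in Euclidean space can be mapped into $\mathbb{R}^{O(\log n)}$ in deterministic polynomial time so that each distance is multiplied by a factor in $[1,r]$.
\end{enumerate}
\end{lemma}

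\subsection{The Framework of the Reductions}
As in~\cite{ZX}, which builds on the boosting idea of~\cite{BCC}, we turn an instance of $k$-TC into an instance of TTP-$k$ by placing many dummy teams at the depot. We need two further ingredients.

The first is a supply of $k$-TC instances whose gap does not depend on $k$. We prove gaps for a graph orientation problem in Section~\ref{sec:ori} and encode that problem exactly in $k$-TC in Section~\ref{sec:inst}, where we also give Euclidean instances. The second is a schedule that needs no divisibility relation between $n$ and $k$, because the reduction has to choose $n$ before it learns $k(n)$. We construct it in Section~\ref{sec:upper}. Section~\ref{sec:lower} gives a matching lower bound and proves the following theorems.

\begin{theorem}\label{main}
Let $k$ be any admissible trip bound.
\begin{enumerate}
\item[(a)] TTP-$k$ is APX-hard. Unless $\mathrm{P}=\mathrm{NP}$, it has no $\rho$-approximation algorithm for any constant $\rho<1288/1287$.
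\item[(b)] Unless $\mathrm{NP}=\mathrm{ZPP}$, it has no $\rho$-approximation algorithm for any constant $\rho<386/385$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{large}
\begin{enumerate}
\item[(a)] Let $k$ be admissible with $k(n)\geq n^\delta$ for a constant $\delta>0$ and all large $n$. A $\rho$-approximation algorithm for TTP-$k$ yields a $(\rho+\varepsilon)$-approximation algorithm for metric TSP for every $\varepsilon>0$. Hence $\rho\geq111/110$ unless $\mathrm{P}=\mathrm{NP}$.
\item[(b)] For every $\rho<123/122$ there is a constant $k_0$ such that, unless $\mathrm{P}=\mathrm{NP}$, TTP-$k$ has no $\rho$-approximation algorithm for any admissible $k$ with $k(n)\geq k_0$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{euclid}
There is an absolute constant $\rho_0>1$ such that, unless $\mathrm{P}=\mathrm{NP}$, TTP-$k$ in Euclidean space of dimension $O(\log n)$ has no $\rho_0$-approximation algorithm for any admissible $k$.
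\end{theorem}

The two constants in Theorem~\ref{large} are those of~\cite{NRT,KLS}; what we prove is that they carry over to TTP-$k$.

\section{The Demand Orientation Problem}\label{sec:ori}
\begin{definition}[Demand Orientation]
An instance is a simple graph $G=(V,E)$ in which each vertex $v$ has an integer demand $b(v)$ with $1\leq b(v)\leq\min\{3,\deg(v)\}$ and a rational cost $c(v)\in(0,1]$. In an orientation of $G$, a vertex $v$ is \emph{short} if its in-degree is less than $b(v)$. The cost of the orientation is the total cost of its short vertices, and $\tau(G)$ is the minimum cost of an orientation.
\end{definition}

Suppose that $G$ has maximum degree 3 and no isolated vertex, and let $b=\deg$ and $c=1$. The short vertices are then exactly the tails of edges, so they form a vertex cover. Conversely, given a vertex cover, we can choose all tails in it. So $\tau(G)$ is the vertex cover number, and
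\begin{equation}\label{vc}
4|E|+\tau(G)\leq13\,\tau(G).
\end{equation}

The quantity that matters for TTP-$k$ will be $4|E|+\tau(G)$. In the rest of this section, we obtain a larger gap for it by a randomized reduction. Variables are represented by alternating rings, as in the classical reduction to 3-Dimensional Matching~\cite{GJ}. We use no amplifier to keep a ring consistent. Instead, we attach the equations at random and take a union bound, in the spirit of Trevisan's sparsification~\cite{Tre01}.

Take a system from Lemma~\ref{known}(b) with $\varepsilon\leq10^{-4}$. Write each equation as $\ell_1\oplus\ell_2\oplus\ell_3=0$ with literals $\ell_i$, and add the three equivalent equations obtained by negating two of the literals. Then take $10^6$ copies of every equation. These steps do not change the fraction satisfied by any assignment. Let $m$ be the resulting number of equations. For each variable $x$, the literals $x$ and $\bar x$ now have the same number $d_x\geq2\cdot10^6$ of occurrences, and $\sum_x2d_x=3m$. We construct $G$ as follows.
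\begin{itemize}
\item Each variable $x$ has a \emph{ring}, which is a cycle on $2d_x$ vertices labeled $x$ and $\bar x$ alternately. Ring vertices have demand $3$ and cost $1$.
\item Each equation has one vertex, of demand $2$ and cost $2/3$.
\item Independently for each literal, we choose a uniformly random bijection between its occurrences and its ring vertices. Each ring vertex is joined to the equation that contains the corresponding occurrence.
\end{itemize}
The graph $G$ is simple and cubic, and it has $6m$ edges.

A \emph{pattern} $\sigma$ gives each ring vertex a bit so that no ring contains $00$ or $111$ on consecutive vertices. Let $\beta(\sigma)$ be the number of ring edges with bit $1$ at both ends. Let $\omega(\sigma)$ be the number of equation vertices with an odd number of neighbors of bit $1$. Note that $\omega$ depends on the random bijections, while $\beta$ and the set of patterns do not.

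\begin{lemma}\label{pattern}
We have $3\tau(G)=5m+\min_\sigma(\beta(\sigma)+\omega(\sigma))$.
\end{lemma}
\begin{proof}
In any orientation, the ring vertices that are not short form an independent set $Z$, and every equation vertex with fewer than two neighbors outside $Z$ is short. Conversely, given an independent set $Z$ of ring vertices, we can simultaneously meet the demands of $Z$ and of all equation vertices with at least two neighbors outside $Z$. Adding a vertex to $Z$ saves $1$ and loses at most $2/3$. So it suffices to minimize over maximal sets $Z$, and these are exactly the zero sets of patterns.

Counting the ends of ring edges shows that a pattern has $u=(3m+\beta)/2$ ones. Exactly $(u-\omega)/2$ equation vertices have at least two neighbors of bit $1$. The cost is therefore $u+\frac23\left(m-\frac{u-\omega}2\right)=\frac13(5m+\beta+\omega)$.
\end{proof}

\begin{lemma}\label{gap}
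If some assignment satisfies a fraction at least $1-\varepsilon$ of the equations, then $4|E|+\tau(G)\leq(77+\varepsilon)m/3$ always holds. If every assignment satisfies a fraction at most $1/2+\varepsilon$, then $4|E|+\tau(G)>(77+\frac15)m/3$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{pattern}, $3(4|E|+\tau(G))=77m+\min_\sigma(\beta+\omega)$. In the first case, give each ring vertex the value of its literal. Then $\beta=0$ and $\omega\leq\varepsilon m$.

Consider the second case. By Markov's inequality and the union bound,
\begin{equation}\label{markov}
\Pr\left[\min_\sigma(\beta+\omega)\leq m/5\right]\leq11^{m/5}\sum_\sigma11^{-\beta(\sigma)}\,\mathbb{E}\left[11^{-\omega(\sigma)}\right].
\end{equation}

\textbf{The expectation.} Fix $\sigma$. For a literal $\ell$, let $\mu_\ell$ be the average of $(-1)^{\sigma(v)}$ over its ring vertices. Put $a_\ell=(\mu_\ell+\mu_{\bar\ell})/2$ and $z_\ell=(\mu_\ell-\mu_{\bar\ell})/2$. Then $\mu_\ell=a_\ell+z_\ell$ and $\mu_{\bar\ell}=a_\ell-z_\ell$. At most half of a ring has bit $0$, so $a_\ell\leq0$. Hence the average of $\mu_{\ell_1}\mu_{\ell_2}\mu_{\ell_3}$ over the four versions of an equation is
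\[
a_{\ell_1}a_{\ell_2}a_{\ell_3}+z_{\ell_1}z_{\ell_2}z_{\ell_3}\leq z_{\ell_1}z_{\ell_2}z_{\ell_3}.
\]
If the variables are set independently with $\mathbb{E}(-1)^x=z_x$, this equation is satisfied with probability $(1+z_{\ell_1}z_{\ell_2}z_{\ell_3})/2$. Since no assignment satisfies a fraction above $1/2+\varepsilon$, the average of $\mu_{\ell_1}\mu_{\ell_2}\mu_{\ell_3}$ over all $m$ equations is at most $2\varepsilon$.

Now suppose that every occurrence of each literal $\ell$ independently receives bit $1$ with probability $(1-\mu_\ell)/2$. In this model the parities of the equations are independent, so the expectation of $11^{-\omega}$ is
\[
\prod_{\text{equations}}\frac{6+5\mu_{\ell_1}\mu_{\ell_2}\mu_{\ell_3}}{11}\leq\left(\frac{6+10\varepsilon}{11}\right)^m
\]
by the AM--GM inequality. The actual distribution is this model conditioned on each literal receiving exactly its expected number of ones. A binomial variable with $d$ trials and an integer mean has that mean as a mode, so it equals its mean with probability at least $1/(d+1)$. Thus
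\[
\mathbb{E}\left[11^{-\omega(\sigma)}\right]\leq\left(\frac{6+10\varepsilon}{11}\right)^m\prod_x(d_x+1)^2.
\]

\textbf{The sum over patterns.} One of the first three vertices of a ring has bit $0$. Read from there, the ring is a concatenation of words $01$ and $011$, and each word $011$ contributes $1$ to $\beta$. Let $A_j$ be the sum of $11^{-\beta}$ over such concatenations of length $j$. Then $A_0=A_2=1$, $A_1=0$, and $A_j=A_{j-2}+A_{j-3}/11$. The number $\lambda=1.0427$ satisfies $\lambda^3\geq\lambda+1/11$, so $A_j\leq\lambda^j$ by induction. Hence $\sum_\sigma11^{-\beta(\sigma)}\leq\prod_x3\lambda^{2d_x}$.

Finally, $11^{1/5}<1.6154$ and $\lambda^3<1.1337$ give $11^{1/5}\lambda^3\cdot\frac6{11}<0.999$. Also, $3(d+1)^2\leq1.0001^d$ for $d\geq2\cdot10^6$. So the right side of (\ref{markov}) is at most
\[
\left(0.999\cdot\left(1+\tfrac53\varepsilon\right)\cdot1.0001^{3/2}\right)^m\leq0.9994^m<\tfrac12.\qedhere
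\]
\end{proof}

\section{The Construction of the Instances}\label{sec:inst}
In this section and the next, $k\geq3$ is an arbitrary integer.

\subsection{The instance of $k$-TC in a general metric}
Asano \emph{et al.}~\cite{AKTT} (see also the appendix of~\cite{ZX}) place customers on the way to a distant vertex, where they fill the spare capacity of a tour. We use this idea with the loads reversed. Each distant site nearly fills a tour, and two near sites compete for the one remaining place.

Let $G=(V,E)$ be an instance of Demand Orientation. Form a network on $\{o\}\cup V\cup E$, in which $o$ is joined to each $v\in V$ by a link of length $c(v)$, and $v$ is joined to each incident edge $e\in E$ by a link of length $2-c(v)$. The instance $I_k(G)$ uses the shortest-path metric of this network. It has $b(v)$ customers at each $v\in V$ and $k-1$ customers at each $e\in E$. Since $w(o,v)=c(v)\leq1$, $w(o,e)=2$ and $\sum_vb(v)\leq2|E|$, we have
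\begin{equation}\label{size}
h\leq(k+1)|E|\qquad\text{and}\qquad R_k(I_k(G))\leq4|E|.
\end{equation}

\begin{lemma}\label{exact}
We have $\OPT_k(I_k(G))=4|E|+2\tau(G)$. Moreover, a solution of weight $S$ yields in polynomial time an orientation of cost at most $(S-4|E|)/2$.
\end{lemma}
\begin{proof}
Take an optimal orientation. For each edge $e$ with head $v$, a tour of weight $4$ serves the customers at $e$ and has room for one customer at $v$. These tours can serve all vertices that are not short. Each short vertex $v$ gets its own tour of weight $2c(v)$, which is feasible as $b(v)\leq3\leq k$. This proves the upper bound.

Conversely, take a solution of weight $S$. Expand its tours into walks in the network, and cut them at every passage through $o$. Each resulting walk serves at most $k$ customers. It is either a \emph{pure} walk $o\,v\,o$ of length $2c(v)$, or a walk $o\,v_0\,e_1\,v_1\cdots e_i\,v_i\,o$ with $i\geq1$ and length at least $2+2i$.

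Consider the bipartite graph that joins each non-pure walk to the members of $E$ on it. Every $e\in E$ lies on some walk. Let $K$ be a component with $t$ walks and $j$ members of $E$. It has at least $t+j-1$ incidences, so its walks have total length at least
\begin{equation}\label{comp}
2t+2(t+j-1)=4j+2g_K,\qquad\text{where }g_K=2t-j-1.
\end{equation}
Let $f_K(v)$ be the number of customers at $v\in V$ served by these walks, and let $P_K=\{v:f_K(v)>0\}$. The $j$ edges form a connected subgraph of $G$ that contains $P_K$, so $|P_K|\leq j+1$. All customers at these edges are served by the $t$ walks, so
\[
|P_K|\leq\sum_vf_K(v)\leq tk-j(k-1)=j-(j-t)k.
\]
We now discard at most $g_K$ vertices, and orient the $j$ edges so that every other vertex $v$ is the head of at least $f_K(v)$ of them. Edges not mentioned are oriented arbitrarily.

\textbf{Case 1: $t>j$.} Then $|P_K|\leq j+1\leq g_K$, and we discard $P_K$.

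\textbf{Case 2: $t<j$.} Since $k\geq3$, we have $|P_K|\leq3t-2j\leq g_K$, and we discard $P_K$.

\textbf{Case 3: $t=j$.} Here $g_K=j-1$ and $\sum_vf_K(v)\leq j$. If $|P_K|<j$, we discard $P_K$. Otherwise $|P_K|=j$ and $f_K=1$ on $P_K$. We orient one edge toward a vertex of $P_K$ and discard the other $j-1$ vertices.

Do this for every component. A vertex $v$ that is never discarded and lies on no pure walk has in-degree at least $\sum_Kf_K(v)=b(v)$. As $c\leq1$, the orientation costs at most $\sum_Kg_K$ plus half the length of the pure walks. By (\ref{comp}), this is at most $(S-4|E|)/2$.
\end{proof}

\subsection{The instance of $k$-TC in Euclidean space}
Take an instance from Lemma~\ref{known}(c), with $m\leq3q$ triples. Construct a graph $H$ with a vertex for each element and a triangle for each triple. The $i$th vertex of a triangle is joined to the element of class $i$ in its triple. The maximum degree of $H$ is 3.

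Represent each vertex of $H$ by a $0/1$ vector with exactly three ones, using one coordinate for each incident edge and private coordinates for the rest. We call these points \emph{sites} and put the depot at the origin. Every site is at distance $\sqrt3$ from the depot. Two different sites are at distance $2$ if they are adjacent in $H$, and $\sqrt6$ otherwise.

Let $(u_1,u_2,u_3)=(1,1,k-2)$. We place $u_i$ customers at the $i$th vertex of each triangle and $k-u_i$ customers at each element of class $i$. The resulting instance $I_k(H)$ has $N_0=3q+3m$ sites and $kT_0$ customers, where $T_0=2q+m$. Let $W=(4\sqrt3-2)T_0+2N_0$.

\begin{lemma}\label{eucgap}
If there is a perfect matching, then $F_k(I_k(H))\leq W$. If every matching has at most $(1-\gamma)q$ triples, then $F_k(I_k(H))\geq(1+\gamma/750)W$.
\end{lemma}
\begin{proof}
A \emph{stop} is a maximal run of customers at one site in a tour. Consider a solution with $T$ nonempty tours, $N$ stops, and $L$ moves of length $\sqrt6$. Its weight is $S=(2\sqrt3-2)T+2N+(\sqrt6-2)L$, and we have $T\geq T_0$ and $N\geq N_0$. Put $D=(T-T_0)+(N-N_0)+L$. Since $R_k=2\sqrt3\,T_0$, we get $S+R_k\geq W+0.4D$, with equality when $D=0$.

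Suppose that there is a perfect matching. Serve each element together with its neighbor in the triangle of its matched triple, and serve every other triangle by one tour. This solution has $D=0$.

Now take any solution in the second case. At most $N-N_0$ sites have more than one stop, and they have at most $2(N-N_0)$ stops in total. Remove these stops and the $L$ long moves from the tours, and make each of these sites a one-vertex path. This partitions $H$ into at most $T+L+3(N-N_0)\leq T_0+3D$ paths, each carrying at most $k$ customers.

Give an element size $2$ and a triangle vertex size $1$, so the total size is $3T_0$. An element and any one neighbor already carry $k$ customers. Hence each path is a single element, an element paired with a neighbor, or a part of one triangle. Every path thus has size at most $3$, and at most $9D$ paths are \emph{deficient}, i.e., have size less than $3$.

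The triples whose three vertices are all paired with elements form a matching. An element missed by this matching is either a deficient path itself, or is paired into a triangle that contains a deficient path. Each deficient path accounts for at most two elements in this way. So $3\gamma q\leq18D$, which gives $S+R_k\geq W+\gamma q/15$. Finally, $T_0\leq5q$ and $N_0\leq12q$ give $W\leq50q$.
\end{proof}

\subsection{The instance of TTP-$k$}
Let $I$ be any instance of $k$-TC with $h$ customers, and let $n>h$ be even. The instance $J=J(I,n)$ has a \emph{real} team for each customer and $n-h$ \emph{dummy} teams at the depot. It is Euclidean whenever $I$ is. We write $\OPT_k(J)$ for its optimal value under the trip bound $k$.

\section{The Upper Bound}\label{sec:upper}
In this section, we assume $n\geq2k(h+4)$ and construct a schedule for $J$ of weight about $n\cdot F_k(I)$. We use the circle method with venues that alternate in blocks, as in approximation algorithms such as~\cite{YIMM}. Here the blocks are the same for all visitors, so that they can follow a prescribed $k$-tour cover. The order of rounds in the second half of the season is that of the TTP-2 subroutine in~\cite{ZX}, which is based on~\cite{TW12}.

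\subsection{The construction of the schedule}
Let $p=n-1$ and $\nu=n/2$. We name one dummy team $\infty$ and number the other teams by $\mathbb{Z}_p=\{0,\dots,p-1\}$. Let $X=\{0,\dots,\nu-1\}$ and $Y=\{\nu,\dots,p-1\}$.

\textbf{Blocks.} We partition $\mathbb{Z}_p$ into intervals called blocks. Take an optimal solution of $I$ with $q\leq h$ tours. List the customers of each tour in order, and append dummy teams until the list has $k$ members. These lists are the first $q$ blocks, and they occupy $Q=\{0,\dots,qk-1\}$.

Each of $X\setminus Q$ and $Y$ has at least $4k$ teams. Cut each of them into blocks of size $k$ and possibly one smaller last block. If that block has size $1$, change the last two sizes to $k-1,2$. If the total number of blocks is now even, replace the first two blocks of $Y$ by three blocks of sizes $k-1,k-1,2$. We obtain blocks $B_0,\dots,B_{g-1}$, in this order, where $g$ is odd and $g\leq n/k+3$. Every block has between $2$ and $k$ teams and lies in $X$ or in $Y$.

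\textbf{Rounds.} For $t\in\mathbb{Z}_p$, round $\Gamma_t$ pairs team $i$ with team $t-i$, except that the team with $i=t-i$ plays $\infty$. Since $p$ is odd, every pair meets in exactly one round. We write A for an away game and H for a home game, and set the venues as follows.
\begin{itemize}
\item If $i\in B_a$ and $j\in B_b$ with $a\neq b$, then $i$ is the visitor exactly when $(b-a)\bmod g$ is odd. This is consistent because $g$ is odd.
\item Within a block, the team with the larger number is the visitor.
\item Against $\infty$, the teams of a block of size $l$, in increasing order, have the letters $(\mathrm{AH})^{l/2}$ if $l$ is even. If $l$ is odd, they have $\mathrm{A}(\mathrm{AH})^{(l-1)/2}$ in $X$ and $(\mathrm{AH})^{(l-1)/2}\mathrm{H}$ in $Y$.
\end{itemize}
With a bar denoting reversed venues, the season is
\[
\Gamma_0,\Gamma_1,\dots,\Gamma_{p-1},\quad\overline{\Gamma}_{p-2},\overline{\Gamma}_{p-1},\overline{\Gamma}_0,\dots,\overline{\Gamma}_{p-3}.
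\]

\begin{lemma}\label{feasible}
The schedule is feasible for TTP-$k$, and each team other than $\infty$ makes at most $n/k+5$ trips.
\end{lemma}
\begin{proof}
It is a double round-robin. Adjacent days use rounds with different indices, so the no-repeat rule holds. For the at-most-$k$ rule, we first read the letters of each team in $\Gamma_0,\dots,\Gamma_{p-1}$ as a cyclic word.

A team $i\in B_a$ meets its opponents in cyclically increasing order, with $\infty$ in the place of $i$. Against $\infty$, the first team of any block has the letter A and the last has H. So the letters of $i$ over $B_a$ are a nonempty run of A followed by a nonempty run of H. The other $g-1$ blocks follow and give runs of A and H alternately, starting with A and ending with H. The cyclic word thus has $g+1$ runs, each of length at most $k$.

Since $2\nu\equiv1\pmod p$, team $\infty$ meets $i,\ i+\nu,\ i+1,\ i+\nu+1$ in any four cyclically consecutive rounds, for some $i$. Suppose that these four teams have the same letter against $\infty$. Letters differ across a block boundary, so $i$ and $i+1$ share a block, and so do $i+\nu$ and $i+\nu+1$. If the first block is in $X$, then $i\leq\nu-2$ and $i+\nu\in Y$. If it is in $Y$, then $i+\nu-p\in X$. But equal neighbors have the letters AA in $X$ and HH in $Y$, a contradiction. So the runs of $\infty$ have length at most $3\leq k$.

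Each half of the season is the cyclic word, or its complement, cut at one place. It remains to check the joint of the halves, where a team has letters $x,y,\bar x,\bar y$. If $x=y$, no run crosses the joint. Otherwise the crossing run is $y,\bar x$ and has length $2$. So the schedule is feasible. A team other than $\infty$ has at most $g+2$ runs in each half, and hence at most $g+2\leq n/k+5$ away runs in the season.
\end{proof}

\subsection{The quality of the schedule}
\begin{lemma}\label{upper}
If $n\geq2k(h+4)$ is even, then $\OPT_k(J)\leq(n+6k^2h)\,F_k(I)$.
\end{lemma}
\begin{proof}
Write $R=R_k(I)$. By routing every move through $o$, we see that a team $x$ with $r$ trips travels at most $kR+2r\cdot w(o,x)$. Call a dummy team $i\neq\infty$ \emph{regular} if none of $i$, $-i$ and $-2-i$ lies in $Q$ modulo $p$.

\textbf{Case 1: regular dummy teams.} For such a team $i$, the cyclic order of opponents starts at $-i$ in the first half and at $-2-i$ in the second. So, in both halves, it meets the teams of $Q$ on consecutive days in increasing order. It is the visitor for each of the first $q$ blocks in exactly one half, and all its other games take place at $o$. By the triangle inequality, it travels at most $\OPT_k(I)$.

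\textbf{Case 2: other dummy teams.} There are at most $3kh+1$ of them, and each travels at most $kR$.

\textbf{Case 3: real teams.} By Lemma~\ref{feasible}, they travel at most $hkR+(n/k+5)kR$ in total.

The sum is at most $n\cdot\OPT_k(I)+nR+(3kh+h+6)kR$. The lemma follows from $h+6\leq3kh$ and $R\leq F_k(I)$.
\end{proof}

\section{The Lower Bound and the Hardness Results}\label{sec:lower}
The lower bound is the counting argument of~\cite{ZX}.

\begin{lemma}\label{lower}
A feasible schedule for $J(I,n)$ of weight $S(J)$ yields in polynomial time a $k$-TC solution for $I$ of weight at most $S(J)/(n-h)-R_k(I)$, and a TSP tour for $I$ of weight at most $S(J)/n$.
\end{lemma}
\begin{proof}
A real team $v$ needs at least $(n-h)/k$ trips to visit the dummy teams, and each of these trips weighs at least $2w(o,v)$. So the real teams travel at least $(n-h)R_k(I)$ in total. The trips of any dummy team form a $k$-TC solution, and we take the lightest of these $n-h$ solutions. For the second claim, we shortcut the lightest of all $n$ itineraries.
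\end{proof}

Suppose that $3\leq\kappa\leq k$ and $n\geq2\kappa(h+4)$. Then $\OPT_k(J)\leq\OPT_\kappa(J)$. By Lemmas~\ref{upper} and~\ref{lower} and by (\ref{itp}), a $\rho$-approximate schedule for TTP-$k$ yields a TSP tour of weight at most
\begin{equation}\label{tsp}
\rho\left(1+\frac{6\kappa^2h}n\right)\bigl(\TSP(I)+2R_\kappa(I)\bigr).
\end{equation}
The next lemma shows that, whatever value $k(n)$ takes, one of the two reductions is almost lossless.

\begin{lemma}\label{either}
Let $s\geq10$ be an integer, let $n\geq2s^8$ be even, and let $k\geq3$. From a $\rho$-approximate TTP-$k$ schedule for $J(I,n)$ we can compute in polynomial time
\begin{enumerate}
\item[(a)] a $k$-TC solution of weight $S$ with $S+R_k(I)\leq\rho(1+4/s)F_k(I)$, if $k<s^2$ and $h\leq s^3$;
\item[(b)] a TSP tour of weight at most $\rho(1+4/s)\TSP(I)$, if $k\geq s^2$ and $h\leq s$.
\end{enumerate}
\end{lemma}
\begin{proof}
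For (a), apply Lemmas~\ref{upper} and~\ref{lower}, and note that
\[
\frac{n+6k^2h}{n-h}\leq\frac{1+3/s}{1-1/(2s^5)}\leq1+\frac4s.
\]
For (b), use (\ref{tsp}) with $\kappa=s^2$. Since $2w(o,v)\leq\TSP(I)$ for every $v$, we have $R_\kappa(I)\leq\TSP(I)/s$. Finally, $(1+3/s^3)(1+2/s)\leq1+4/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix constants $\rho'>\rho\geq1$. Suppose that we are given both an instance $G$ of Demand Orientation and an instance $I$ of metric TSP, one of whose points we take as the depot. Let $s\geq10$ be the least integer that is at least $|E|$ and the number of points of $I$, and that satisfies $\rho(1+4/s)\leq\rho'$. Put $n=2s^8$ and compute $k=k(n)$.

If $k\geq s^2$, we construct $J(I,n)$. By Lemma~\ref{either}(b), a $\rho$-approximate schedule gives a $\rho'$-approximate tour for $I$.

If $k<s^2$, we construct $J(I_k(G),n)$, where $h\leq s^3$ by (\ref{size}). By Lemmas~\ref{either}(a) and~\ref{exact}, a $\rho$-approximate schedule gives an orientation whose cost $\tau'$ satisfies $4|E|+R_k+2\tau'\leq\rho'(4|E|+R_k+2\tau(G))$. Since $R_k\leq4|E|$ and $\rho'\geq1$, this implies
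\begin{equation}\label{key}
4|E|+\tau'\leq\rho'\bigl(4|E|+\tau(G)\bigr).
\end{equation}
In both cases, everything takes polynomial time.

(a) Let $G$ be a Vertex Cover instance of maximum degree 3. By (\ref{vc}) and (\ref{key}), the second case gives a vertex cover of size at most $(1+13(\rho'-1))\,\tau(G)$. Any problem in APX has PTAS-reductions both to this Vertex Cover problem and to metric TSP. We apply both to obtain $G$ and $I$, with $\rho'$ close enough to $1$ for both, and map back whichever solution we get. This is a PTAS-reduction to TTP-$k$.

Now let $\rho<\rho'<1288/1287$. Then $1+13(\rho'-1)<100/99$ and $\rho'<123/122$. Given a SAT formula, obtain $G$ and $I$ from Lemma~\ref{known}(a) and (d), with gaps $1+13(\rho'-1)$ and $\rho'$. In either case, the solution we get decides the formula.

(b) Let $\rho<\rho'<386/385$, and choose $0<\varepsilon\leq10^{-4}$ with $\rho'(77+\varepsilon)<77+\frac15$. Given a SAT formula, obtain $I$ as before, and obtain the random graph $G$ of Section~\ref{sec:ori} through Lemma~\ref{known}(b). If $k\geq s^2$, the tour decides the formula. Otherwise, we accept exactly when $4|E|+\tau'\leq(77+\frac15)m/3$. By (\ref{key}) and Lemma~\ref{gap}, a satisfiable formula is always accepted, and an unsatisfiable one is rejected with probability at least $1/2$. Thus $\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$.
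\end{proof}

\begin{proof}[Proof of Theorem~\ref{large}]
(a) Given a metric TSP instance, take $s$ to be the maximum of $h$ and a sufficiently large constant, and let $n=2s^{\max\{8,\lceil2/\delta\rceil\}}$. Then $k(n)\geq s^2$, and the claims follow from Lemmas~\ref{either}(b) and~\ref{known}(e).

(b) Fix $r$ with $\rho<r<123/122$. We need one property of the instances behind Lemma~\ref{known}(d), which we read off from the construction in~\cite{KLS}: they have a point $o$ with $\sum_vw(o,v)\leq C\cdot\TSP(I)$, where $C$ depends only on $r$. Indeed, from $m$ three-variable equations, that construction produces a graph with $O(m)$ edges of bounded weight, and every tour has weight $\Omega(m)$. The gadget of each three-variable equation is attached to one central vertex $o$. Every seventh variable along each cycle of an amplifier occurs in such an equation, so every vertex is within a constant distance of $o$. The forced edges are then subdivided, and for fixed $r$ a constant number of points per edge suffices. So there are $O(m)$ points, each at distance $O(1)$ from $o$.

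Hence $R_\kappa(I)\leq(2C/\kappa)\TSP(I)$. Choose $k_0\geq3$ with $\rho(1+4C/k_0)<r$. By (\ref{tsp}) with $\kappa=k_0$ and with $n$ a sufficiently large even constant multiple of $h$, a $\rho$-approximate schedule gives an $r$-approximate tour. This decides the gap problem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{euclid}]
Choose $\rho_0>1$ with $\rho_0^3<\min\{r_0,1+\gamma/750\}$. Given a SAT formula, obtain the graph $H$ through Lemma~\ref{known}(c), and a Euclidean TSP instance $I$ from Lemma~\ref{known}(f). Let $s\geq10$ be the least integer that is at least $T_0$ and the number of points of $I$, and that satisfies $1+4/s\leq\rho_0$. Put $n=2s^8$ and $k=k(n)$. Let $J=J(I,n)$ if $k\geq s^2$, and $J=J(I_k(H),n)$ otherwise. In the latter case, $h=kT_0\leq s^3$.

Map $J$ into $\mathbb{R}^{O(\log n)}$ by Lemma~\ref{known}(g) with $r=\rho_0$. A $\rho_0$-approximate schedule for the image is $\rho_0^2$-approximate for $J$. By Lemma~\ref{either}, it determines $\TSP(I)$ or $F_k(I_k(H))$ within a factor of $\rho_0^3$. By Lemma~\ref{known}(f) or Lemma~\ref{eucgap}, this decides the formula. As $\rho_0^3$ is strictly below both gaps, it suffices to evaluate distances to a small constant relative error.
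\end{proof}

\section{Conclusion}
We have shown that TTP-$k$ is APX-hard for every admissible trip bound, with explicit ratios that are independent of $k$, and that hardness of approximation persists in Euclidean space of logarithmic dimension. For $k\geq n^\delta$, any future improvement in the inapproximability of metric TSP carries over without loss. Our bounds are still far from the ratios of the known algorithms. The ratio $386/385$ relies on a randomized reduction, and it would be interesting to obtain it assuming only P$\neq$NP. Our Euclidean result does not apply to any fixed dimension.

\end{document}
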